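# Symmetric Statistics, Disjoint Supports, and the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Dynkin and Mandelbaum: normalized symmetric statistics of an i.i.d. sample, of finite or infinite order, with square summable canonical kernels, converge in distribution to sums of multiple Wiener integrals. We use kernels built from centered functions with disjoint supports. For these, the statistic and its limit are exactly the same polynomial, evaluated at normalized sums in one case and at Gaussian variables in the other. When the observations are given independent uniform labels, linear combinations of such kernels approximate every square integrable canonical kernel. The theorem thus reduces to the multivariate central limit theorem.

*Key words and phrases.* Symmetric statistic, canonical kernel, multiple Wiener integral, central limit theorem.

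## 1. Outline of results.

**1.1** Consider independent observations $X_1,X_2,\dots$ with a common law $\nu$ on an arbitrary measurable space $(\mathscr X,\mathscr B)$. We write $\nu(\phi)$ for $\int\phi\,d\nu$ and $\nu^k$ for the product measure. A *kernel* of order $k$ is a real symmetric function $h_k\in L^2(\nu^k)$. It defines the statistic

$$\sigma_k^n(h_k)=\sum_{1\le s_1<\dots<s_k\le n}h_k(X_{s_1},\dots,X_{s_k}),\tag{1.1}$$

which is zero if $k>n$. A kernel of order $0$ is a constant $h_0$, and $\sigma_0^n(h_0)=h_0$. A kernel of order $k\ge1$ is *canonical* if

$$\int h_k(x_1,\dots,x_{k-1},y)\,\nu(dy)=0\quad\text{a.e.}\tag{1.2}$$

Denote by $H$ the space of sequences $h=(h_0,h_1,\dots)$ of kernels, canonical for $k\geq 1$, such that

$$\|h\|^2=\sum_{k=0}^\infty\frac{\nu^k(h_k^2)}{k!}<\infty .$$

We are concerned with the limit law of

$$Y_n(h)=\sum_{k=0}^\infty n^{-k/2}\sigma_k^n(h_k).\tag{1.3}$$

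**1.2** The subject goes back to von Mises [11] and Hoeffding [4]. Rubin and Vitale [10] found the limit when finitely many $h_k$ are nonzero. Dynkin and Mandelbaum [2] treated all $h\in H$ by passing through a sample of Poisson size, and Mandelbaum and Taqqu [8] obtained a functional version. Mandrekar and Rao [9] gave direct proofs of both results without the Poisson process.

The main obstacle is that the indices in (1.1) must be distinct. Already for the kernel $\phi(x)\phi(y)$, the statistic differs from $\frac12(\sum\phi(X_s))^2$ by the term $\frac12\sum\phi(X_s)^2$, which survives in the limit. In higher orders such corrections are usually collected by inclusion and exclusion or, as in [2], by expanding the logarithm of $\prod(1+n^{-1/2}\phi(X_s))$. They are then evaluated by the law of large numbers. We shall work with kernels for which there are no corrections.

**1.3** Let $I_1(\phi)$, $\phi\in L^2(\nu)$, be a centered Gaussian family with $EI_1(\phi)I_1(\psi)=\nu(\phi\psi)$, and put $I_0(h_0)=h_0$. The multiple Wiener integrals are the unique linear maps $I_k$, from kernels of order $k$ to square integrable functionals of this family, with the following properties (see [5], or [6], Chapter 7).

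**1.3.A** If $\nu(\phi^2)=1$, then $I_k(\phi^{\otimes k})=H_k(I_1(\phi))$. Here $\phi^{\otimes k}=\phi(x_1)\cdots\phi(x_k)$, and $H_k(z)=z^k+c_1z^{k-2}+c_2z^{k-4}+\cdots$ is the monic Hermite polynomial.

**1.3.B** $EI_k(h_k)^2=k!\,\nu^k(h_k^2)$, and integrals of different orders are orthogonal.

By 1.3.B, for $h\in H$ the series

$$W(h)=\sum_{k=0}^\infty\frac1{k!}I_k(h_k)$$

converges in mean square, and $EW(h)^2=\|h\|^2$. Our aim is a new proof of the main result of [2].

**THEOREM 1.** *If $h\in H$, then $Y_n(h)\to W(h)$ in distribution as $n\to\infty$.*

**1.4** We call a kernel of order $k\ge1$ *split* if it has the form

$$f(x_1,\dots,x_k)=\sum_\pi\phi_1(x_{\pi(1)})\cdots\phi_k(x_{\pi(k)}),\tag{1.4}$$

where $\pi$ runs over the permutations of $1,\dots,k$, and the $\phi_j$ are bounded measurable functions with

$$\nu(\phi_j)=0,\qquad\phi_j\phi_l\equiv0\quad\text{for }j\ne l .$$

The first of these conditions makes $f$ canonical. The second gives

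**LEMMA 1.** *For the split kernel* (1.4) *and every $n$,*

$$\sigma_k^n(f)=\sigma_1^n(\phi_1)\cdots\sigma_1^n(\phi_k),\qquad\frac1{k!}I_k(f)=I_1(\phi_1)\cdots I_1(\phi_k).\tag{1.5}$$

For split kernels, therefore, Theorem 1 is just the central limit theorem. The space $\mathscr X$ may carry too few of them (consider a space with two points), so we enlarge it. The *labelled space* is $\hat{\mathscr X}=\mathscr X\times[0,1)$, with the product $\hat\nu$ of $\nu$ and Lebesgue measure. A kernel on $\mathscr X$ is regarded as a kernel on $\hat{\mathscr X}$ which ignores the labels.

**LEMMA 2.** *Every canonical kernel of order $k\ge1$ on $\mathscr X$ is a limit in $L^2(\hat\nu^k)$ of linear combinations of split kernels on $\hat{\mathscr X}$.*

The lemmas are proved in subsections 2.1 and 2.2, and Theorem 1 in subsection 2.3. Apart from the properties of $I_k$ listed above and basic measure theory, we use only the multivariate central limit theorem and Lévy's continuity theorem.

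**1.5** The Poisson theorem of [2] is not needed for Theorem 1, but it follows from the same argument (subsection 2.4). Let $N_\lambda$ be a Poisson variable with mean $\lambda$, independent of the observations, and put

$$Z_\lambda(h)=\sum_{k=0}^\infty\lambda^{-k/2}\sigma_k^{N_\lambda}(h_k).$$

**THEOREM 2.** *If $h,g\in H$, then $EZ_\lambda(h)Z_\lambda(g)=EW(h)W(g)$, and $Z_\lambda(h)\to W(h)$ in distribution as $\lambda\to\infty$.*

**1.6** The passage from a dense class of kernels to all kernels by a mean square bound is standard, and we take it over from [10] and [2]. The simplification lies in the treatment of the dense class. Even with the Poisson process removed, the method of [2] requires test statistics of infinite order and the generating function of the Hermite polynomials. It also requires a logarithmic expansion with a random remainder, and the law of large numbers together with Slutsky's theorem. Here all this is replaced by the exact identities (1.5), at the cost of introducing the labels.

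Functions vanishing near the diagonals are the basis of Itô's construction [5], and the second identity in (1.5) is a known property of his integral. The closest precedent for our argument is in Major [7], Section 3.2. He writes a degenerate $U$-statistic as a multiple integral with respect to the normalized empirical measure (compare Filippova [3]), and observes that for Itô's step functions the central limit theorem applies directly. These step functions need not be canonical, so the elementary variance bound (2.1) below does not control the error of approximation. Split kernels are canonical and avoid the diagonals at the same time. Auxiliary uniform variables are a familiar device, used for asymmetric statistics in [6], Chapter 11, and random partitions of a sample are common in decoupling [1].

## 2. Proofs.

**2.1** To prove Lemma 1, multiply out:

$$\sigma_1^n(\phi_1)\cdots\sigma_1^n(\phi_k)=\sum_{s_1,\dots,s_k=1}^n\phi_1(X_{s_1})\cdots\phi_k(X_{s_k}).$$

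A term with a repeated index vanishes, because $\phi_j\phi_l\equiv0$. The terms with distinct indices add up to $\sigma_k^n(f)$. This is the first identity.

For the second, 1.3.A and homogeneity give, for every $\phi\in L^2(\nu)$,

$$I_k(\phi^{\otimes k})=I_1(\phi)^k+\sum_{1\le r\le k/2}c_r\,\nu(\phi^2)^rI_1(\phi)^{k-2r}.$$

Take $\phi=a_1\phi_1+\dots+a_k\phi_k$. Both sides are polynomials in $a_1,\dots,a_k$, and we compare the coefficients of $a_1\cdots a_k$. On the left we get $I_k(f)$. On the right, the first term gives $k!\,I_1(\phi_1)\cdots I_1(\phi_k)$. The other terms give nothing, since they contain the factor $\nu(\phi^2)=\sum a_j^2\nu(\phi_j^2)$.

**2.2** We turn to Lemma 2. The products

$$u=\prod_{j=1}^k1_{B_j}(x_j)\,1_{J_j}(t_j),$$

with $B_j\in\mathscr B$ and dyadic intervals $J_j\subset[0,1)$, span a dense subspace of $L^2(\hat\nu^k)$. This remains true if $J_1,\dots,J_k$ are required to be pairwise disjoint. Indeed, cut $J_1\times\dots\times J_k$ into dyadic cubes of side $2^{-m}$, and discard the cubes in which two coordinates range over the same interval. The discarded volume is at most $\binom k2 2^{-m}$, which tends to $0$.

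Let $Q_j$ denote integration of the variable $x_j$ with respect to $\nu$. Let $P$ be the operator $(1-Q_1)\cdots(1-Q_k)$ followed by averaging over all permutations of the pairs $(x_j,t_j)$. Then $P$ is continuous on $L^2(\hat\nu^k)$, and it fixes every canonical kernel $h_k$ on $\mathscr X$. Hence $h_k=Ph_k$ is a limit of linear combinations of functions $Pu$ with disjoint $J_1,\dots,J_k$. But $k!\,Pu$ is the split kernel formed from

$$\phi_j(x,t)=\bigl(1_{B_j}(x)-\nu(B_j)\bigr)1_{J_j}(t).$$

**2.3** Now we prove Theorem 1. Attach to the $X_s$ independent uniform labels, independent of the sample, and work on $\hat{\mathscr X}$. This changes neither $Y_n(h)$ nor $\|h\|$. It does not change the law of $W(h)$ either: the Wiener integrals on $\hat{\mathscr X}$, restricted to kernels which ignore the labels, satisfy the definition in 1.3 for $\mathscr X$. Let $\hat H\supset H$ be the space defined as in 1.1 for $\hat{\mathscr X}$.

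For $g\in\hat H$, two terms of $Y_n(g)$ with different sets of indices are orthogonal. To see this, integrate out an observation which occurs in only one of them, and use (1.2). Consequently

$$EY_n(g)^2=\sum_{k=0}^n\binom nk n^{-k}\,\hat\nu^k(g_k^2)\le\|g\|^2=EW(g)^2.\tag{2.1}$$

Fix $h\in H$ and $\varepsilon>0$. By truncating $h$ and applying Lemma 2, we find $g\in\hat H$ with $\|h-g\|<\varepsilon$ which is a finite linear combination of a constant and split kernels. Let $\psi_1,\dots,\psi_d$ be the functions from which these kernels are formed. By Lemma 1 there is a polynomial $p$, not depending on $n$, such that

$$Y_n(g)=p\bigl(n^{-1/2}\sigma_1^n(\psi_1),\dots,n^{-1/2}\sigma_1^n(\psi_d)\bigr),\qquad W(g)=p\bigl(I_1(\psi_1),\dots,I_1(\psi_d)\bigr).\tag{2.2}$$

The $\psi_j$ are bounded and centered, so the central limit theorem and the continuity of $p$ show that $Y_n(g)\to W(g)$ in distribution.

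Since $Y_n$ and $W$ are linear and $|e^{ia}-e^{ib}|\le|a-b|$, the bound (2.1) applied to $h-g$ gives

$$\bigl|Ee^{itY_n(h)}-Ee^{itW(h)}\bigr|\le2|t|\varepsilon+\bigl|Ee^{itY_n(g)}-Ee^{itW(g)}\bigr|$$

for every real $t$. Let $n\to\infty$ and then $\varepsilon\to0$. The characteristic functions converge, and Theorem 1 is proved.

**2.4** For Theorem 2, condition on $N_\lambda$ and use $E\binom{N_\lambda}k=\lambda^k/k!$. The computation in (2.1) becomes

$$EZ_\lambda(g)^2=\|g\|^2=EW(g)^2,\qquad g\in\hat H,$$

and the covariance formula follows by polarization. Lemma 1 holds for every sample size, so (2.2) holds for $Z_\lambda(g)$ with the arguments $\lambda^{-1/2}\sigma_1^{N_\lambda}(\psi_j)$. These converge jointly in distribution to the $I_1(\psi_j)$, because for every linear combination $\psi$ of the $\psi_j$,

$$E\exp\{i\lambda^{-1/2}\sigma_1^{N_\lambda}(\psi)\}=\exp\{\lambda\,\hat\nu(e^{i\psi/\sqrt\lambda}-1)\}\to e^{-\hat\nu(\psi^2)/2}.$$

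The rest of subsection 2.3 applies unchanged.

**REMARK.** As noted in [2], condition (1.2) can be dropped from both theorems if each term of (1.1) is multiplied by $\beta_{s_1}\cdots\beta_{s_k}$, where the $\beta_s$ are independent fair signs, independent of everything else. To obtain this, apply the theorems to the observations $(X_s,\beta_s)$ and the kernels $\beta^{\otimes k}h_k$, which are canonical for any $h_k$. The limit has the law of $W(h)$, since the maps $h_k\mapsto I_k(\beta^{\otimes k}h_k)$ satisfy the definition in 1.3 for $\mathscr X$.
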